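\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\alt}[1]{\mathsf{#1}|_{alt}}
\newcommand{\nr}[1]{\mathsf{#1}|_{nr}}

\title{Do Agent-Alternating Formulas Need Unraveling?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A formula of multi-agent modal logic is \emph{agent alternating} if no modality occurs directly inside a modality of the same agent. For two or more agents, Ding, Holliday, and Zhang determined which of the fifteen logics of the modal cube have the same agent-alternating theorems: adding $\s4$, $\s5$, or both to $\s K$ or $\s{KD}$ changes nothing, neither does adding $\s B$ alone, and there are no further coincidences. Their proof develops special notions of bisimulation and unraveling. We prove the whole theorem with neither. We take the \emph{arrows} of a given model as the worlds of a new one, whose relations are transitive and Euclidean by inspection. One short induction shows that this model and its symmetric closure both agree with the given model on agent-alternating formulas. A variant reproves their result that $\s{KT}$ and $\s{S5}$ have the same \emph{agent-nonrepeating} theorems.
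\end{abstract}

\section{Introduction}

Logics of belief for several agents usually include the introspection axioms $\s4$ and $\s5$ (see, e.g., \cite{FHMV}). Yet many arguments about games and puzzles use only formulas like $\Box_a\Box_b\Box_a p$, in which the agents take turns, and never formulas like $\Box_a\Box_a p$. Ding, Holliday, and Zhang \cite{DHZ} proved that, over $\s K$ and $\s{KD}$, introspection yields no new theorems of the first kind. To prove this semantically, one has to make an arbitrary model transitive and Euclidean without disturbing such formulas. A small example shows both the obstacle and a way around it.

\paragraph{One world in two roles}
Take worlds $0,1,2$, with $a$-arrows $0\to1$ and $1\to2$, a $b$-arrow $0\to1$, and $p$ true only at $1$. Then $\Box_a p\land\Diamond_b\Diamond_a\lnot p$ holds at $0$. If we make $a$'s relation transitive by adding $0\to2$, we lose the first conjunct. If we do so by deleting $1\to2$, we lose the second. The trouble is that world $1$ has two roles. When it is entered by the $b$-arrow, it should keep its own $a$-successors. When it is entered by the $a$-arrow, introspection demands that it have the $a$-successors of $0$. The conflict disappears if these two arrows become two worlds.

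\medskip
Is one copy of each world per incoming arrow enough in general? We show that it is, and that the same worlds also serve for the axiom $\s B$.

The agreement of $\s K$ and $\s{K45}$ on agent-alternating formulas was stated by Lakemeyer and Lesp\'erance \cite[Lemma~5]{LL}, as reported in \cite{DHZ}. Alternating normal forms for $\s{KD45}$ were introduced in \cite{HFD}, and models for alternating modal terms are built in \cite[Proposition~2.11]{HFWL} by gluing models under a new root and linking its $a$-children by $a$-edges. The closest work, and the only earlier proof of the full classification that we know, is \cite[Theorem~3.6]{DHZ}. That proof defines indexed families of bisimulations and proves an invariance lemma for them. It then defines a class of unravelings, whose worlds are alternating paths, and relates each to the given model by such a family. Finally it selects two unravelings, one for $\s{45}$ and one for $\s B$, and checks their frame properties by separate case analyses.

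We keep the basic insight of \cite{DHZ}: after an $a$-step, an alternating formula cannot inspect $a$'s relation. What changes is the construction. In effect we forget all of a path but its last step. The new relations can then be given by a single equation, their frame properties need no case analysis, and the model for $\s B$ is just the symmetric closure of the model for $\s{45}$. Treating arrows as vertices is the familiar line digraph idea \cite{HN}, and comparing worlds by an agent's local state is standard in epistemic logic \cite{FHMV}. For the non-collapsing part we use formulas and countermodels from \cite[Proposition~3.9]{DHZ}, and only the uniform arrangement is ours.

In \S~\ref{sec:formulas}, we fix the language and the logics. In \S~\ref{sec:collapse}, we prove the main theorem, using no outside result except ordinary Kripke soundness and completeness. In \S~\ref{sec:nr}, which is not needed for the main theorem, we adapt the construction to agent-nonrepeating formulas. We close in \S~\ref{sec:discussion} with some remarks on the construction.

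\section{Agent-Alternating Formulas}\label{sec:formulas}

Let $A$ be a finite or infinite set of at least two agents, and let $*$ be an object outside $A$. The language $\Lang$ is built from a countably infinite set of proposition letters using $\lnot$, $\land$, and $\Box_a$ for $a\in A$. The other connectives and $\Diamond_a$ are defined as usual, and $\top$ is $p\lor\lnot p$.

\begin{definition}
The fragments $\Lang_{-c}$, for $c\in A\cup\{*\}$, are generated simultaneously by
\[
\Lang_{-c}\ni\varphi ::= p\mid\lnot\varphi\mid(\varphi\land\varphi)\mid\Box_a\psi
\qquad(a\in A,\ a\neq c,\ \psi\in\Lang_{-a}).
\]
The \emph{agent-alternating formulas} are those in $\Lang_{alt}:=\Lang_{-*}$. For a logic $\s L$, put $\alt L:=\s L\cap\Lang_{alt}$.
\end{definition}

Since $|A|\ge2$, the fragment $\Lang_{-*}$ is the Boolean closure of $\bigcup_{a\in A}\Lang_{-a}$, which is how $\Lang_{alt}$ is defined in \cite{DHZ}.

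Our logics are the normal extensions of multi-agent $\s K$ by some of the following axioms, each adopted for every agent $a$:
\[
\s D\colon\Diamond_a\top,\quad
\s T\colon\Box_ap\to p,\quad
\s B\colon\Diamond_a\Box_ap\to p,\quad
\s4\colon\Diamond_a\Diamond_ap\to\Diamond_ap,\quad
\s5\colon\Diamond_ap\to\Box_a\Diamond_ap.
\]
These are the fifteen logics of the \emph{modal cube}. As usual, $\s{S4}=\s{KT4}$ and $\s{S5}=\s{KT5}$. We use the standard soundness and completeness theorem \cite[Chapter~4]{BRV}: a formula belongs to one of these logics iff it is true at every world of every Kripke model whose relations have the properties matching the chosen axioms. In the order above, the properties are seriality, reflexivity, symmetry, transitivity, and Euclideanness. For a relation $R$, we write $R(w)$ for $\{v\mid wRv\}$.

\section{Collapsing logics with arrows}\label{sec:collapse}

\begin{definition}[Arrow models]\label{def:arrow}
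Let $\M=\langle W,\{R_a\}_{a\in A},V\rangle$ be a model. Its \emph{arrows} are the triples $(u,a,v)$ with $a\in A$ and $uR_av$, together with the triples $(w,*,w)$ with $w\in W$. The middle entry is the \emph{label}. For an arrow $x=(u,c,v)$ and an agent $a$, let $x_a:=u$ if $c=a$, and $x_a:=v$ otherwise. Put
\[
E_a(x):=\{(x_a,a,w)\mid w\in R_a(x_a)\}.
\]
The model $\M^e$ has the arrows as its worlds and the $E_a$ as its relations, and it makes $p$ true at $(u,c,v)$ iff $v\in V(p)$. The model $\M^s$ is the same, with each $E_a$ replaced by $E_a\cup E_a^{-1}$.
\end{definition}

\begin{lemma}\label{lem:truth}
Let $\N$ be $\M^e$ or $\M^s$. For every arrow $x=(u,c,v)$ and every $\varphi\in\Lang_{-c}$,
\[
\N,x\models\varphi\iff\M,v\models\varphi.
\]
\end{lemma}

\begin{proof}
We use induction on $\varphi$, for all arrows at once. The atomic and Boolean cases are immediate. Let $\varphi=\Box_a\psi$, so that $a\ne c$ and $\psi\in\Lang_{-a}$. As $E_a$ points only to arrows labeled $a$, we have $E_a^{-1}(x)=\varnothing$. Also $x_a=v$. So in either model the $a$-successors of $x$ are exactly the arrows $(v,a,w)$ with $w\in R_a(v)$. By the induction hypothesis, $\psi$ holds at $(v,a,w)$ in $\N$ iff it holds at $w$ in $\M$. The equivalence for $\Box_a\psi$ follows.
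\end{proof}

This is all the preparation that the theorem of Ding, Holliday, and Zhang requires.

\begin{theorem}[{\cite[Theorem~3.6]{DHZ}}]\label{thm:main}
Let $|A|\ge2$. Then:
\begin{enumerate}
\item $\alt K=\alt{K4}=\alt{K5}=\alt{K45}=\alt{KB}$;
\item $\alt{KD}=\alt{KD4}=\alt{KD5}=\alt{KD45}=\alt{KDB}$;
\item no other logics of the cube agree on $\Lang_{alt}$. More precisely, for $\s L$ and $\s L'$ among
\[
\s K,\quad\s{KD},\quad\s{KT},\quad\s{S4},\quad\s{KTB},\quad\s{KB5},\quad\s{S5},
\]
we have $\alt L\subseteq\s L'|_{alt}$ iff $\s L\subseteq\s L'$.
\end{enumerate}
\end{theorem}

\begin{proof}
The logics $\s{K4}$ and $\s{K5}$ lie between $\s K$ and $\s{K45}$, and likewise with $\s D$ added. So parts 1 and 2 follow from Proposition~\ref{prop:collapse} below. Hence every logic of the cube agrees on $\Lang_{alt}$ with one of the seven in part 3, and Proposition~\ref{prop:separate} completes the proof.
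\end{proof}

\begin{proposition}[Collapsing]\label{prop:collapse}
$\alt K=\alt{K45}=\alt{KB}$ and $\alt{KD}=\alt{KD45}=\alt{KDB}$.
\end{proposition}

\begin{proof}
Let $\M$ be any model. If $y\in E_a(x)$, then $y_a=x_a$, and so $E_a(y)=E_a(x)$. Thus $\M^e$ is transitive and Euclidean. The model $\M^s$ is symmetric by definition. If $\M$ is serial, then no $E_a(x)$ is empty, so both models are serial.

Now let $\varphi\in\Lang_{alt}$ be a non-theorem of $\s K$. By completeness, it fails at some world $w$ of some model $\M$. By Lemma~\ref{lem:truth}, it fails at $(w,*,w)$ in both $\M^e$ and $\M^s$. By soundness, it belongs to neither $\s{K45}$ nor $\s{KB}$. If $\varphi$ is a non-theorem of $\s{KD}$, we can take $\M$ to be serial, so $\varphi$ belongs to neither $\s{KD45}$ nor $\s{KDB}$. The reverse inclusions are trivial.
\end{proof}

\begin{proposition}[Separating]\label{prop:separate}
The seven logics in Theorem~\ref{thm:main}(3) have distinct restrictions to $\Lang_{alt}$, and among them $\alt L\subseteq\s L'|_{alt}$ implies $\s L\subseteq\s L'$.
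\end{proposition}

\begin{proof}
A reflexive relation is serial, and a symmetric relation is Euclidean iff it is transitive. So the seven logics are axiomatized by the following distinct lists.
\[
\begin{array}{c|c|c|c|c|c|c}
\s K&\s{KD}&\s{KT}&\s{S4}&\s{KTB}&\s{KB5}&\s{S5}\\\hline
\text{none}&\s D&\s D,\s T&\s D,\s T,\s4&\s D,\s T,\s B&\s B,\s4&\s D,\s T,\s B,\s4
\end{array}
\]
It therefore suffices to find, for each $\s X\in\{\s D,\s T,\s B,\s4\}$, a formula $\s X^\circ\in\Lang_{alt}$ that belongs to exactly those of the seven logics that list $\s X$. Fix agents $a\ne b$, write $\nabla\varphi$ for $\Diamond_b\top\land\Box_b\varphi$, and put
\begin{align*}
\s D^\circ&:=\Diamond_a\top, & \s B^\circ&:=\Diamond_a\nabla\Box_ap\to p,\\
\s T^\circ&:=\Box_ap\to p, & \s4^\circ&:=\Diamond_a\nabla\Diamond_ap\to\Diamond_ap.
\end{align*}

Suppose $\s L$ lists $\s X$. If $\s X$ is $\s D$ or $\s T$, then clearly $\s X^\circ\in\s L$. If $\s X$ is $\s B$ or $\s4$, then the models for $\s L$ are reflexive, or else symmetric and transitive. Either way, a world with a $b$-successor is its own $b$-successor, so $\nabla\varphi\to\varphi$ holds everywhere. Hence the antecedent of $\s X^\circ$ implies that of $\s X$, and $\s X^\circ\in\s L$.

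Suppose $\s L$ does not list $\s X$. Then one of the following rows gives a model for $\s L$ in which agent $a$'s axiom $\s X$ fails at $0$. Every agent other than $a$ is given the identity relation, which has all five frame properties.
\[
\begin{array}{l|l|l|l|l}
W&iR_aj\text{ iff}&V(p)&\text{model for}&\text{false at }0\\\hline
\{0\}&\text{never}&\varnothing&\s K,\ \s{KB5}&\s D,\ \s T\\
\{0,1\}&j=1&\{1\}&\s{KD}&\s T\\
\{0,1\}&i\le j&\{1\}&\s K,\ \s{KD},\ \s{KT},\ \s{S4}&\s B\\
\{0,1,2\}&|i-j|\le1&\{2\}&\s K,\ \s{KD},\ \s{KT},\ \s{KTB}&\s4
\end{array}
\]
Since $R_b$ is the identity, $\nabla\varphi$ is equivalent to $\varphi$ in these models. So $\s X^\circ$ also fails at $0$, and $\s X^\circ\notin\s L$.
\end{proof}

\section{Agent-nonrepeating formulas}\label{sec:nr}

By Theorem~\ref{thm:main}, introspection does add alternating theorems to $\s{KT}$. It was shown in \cite[\S~4]{DHZ} that it adds none in a smaller fragment, where no $\Box_a$ may occur anywhere inside another $\Box_a$. Arrows give a short proof of this too. Following \cite{DHZ}, we record the set of agents that have not yet been used.

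\begin{definition}
The fragments $\Lang_Y$, for $Y\subseteq A$, are generated simultaneously by
\[
\Lang_Y\ni\varphi ::= p\mid\lnot\varphi\mid(\varphi\land\varphi)\mid\Box_a\psi
\qquad(a\in Y,\ \psi\in\Lang_{Y\setminus\{a\}}).
\]
The \emph{agent-nonrepeating formulas} are those in $\Lang_A$. For a logic $\s L$, put $\nr L:=\s L\cap\Lang_A$.
\end{definition}

An immediate induction shows that $\Lang_Z\subseteq\Lang_Y$ whenever $Z\subseteq Y$.

\begin{theorem}[{\cite[\S~4]{DHZ}}]
$\nr{KT}=\nr{S4}=\nr{KTB}=\nr{S5}$.
\end{theorem}

\begin{proof}
Given a reflexive model $\M$, let the worlds of $\N$ be the tuples $(u,c,v,Y)$ such that $(u,c,v)$ is an arrow of $\M$ and $Y\subseteq A\setminus\{c\}$. Make $p$ true at such a world iff $v\in V(p)$. Define its \emph{$a$-state} to be $(u,Y\cup\{a\})$ if $c=a$, and $(v,Y)$ otherwise. Two worlds are $a$-related iff they have the same $a$-state, so $\N$ is a model for $\s{S5}$. We claim that for every world $(u,c,v,Y)$ and every $\varphi\in\Lang_Y$,
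\[
\N,(u,c,v,Y)\models\varphi\iff\M,v\models\varphi.
\]

We use induction on $\varphi$, and only the case $\varphi=\Box_a\psi$ needs attention. Here $a\in Y$, so $c\neq a$ and the $a$-state is $(v,Y)$. The worlds with this $a$-state are the tuples $(v,a,w,Y\setminus\{a\})$ with $w\in R_a(v)$, and the worlds of the form $(u',c',v,Y)$. Since $\psi\in\Lang_{Y\setminus\{a\}}\subseteq\Lang_Y$, the induction hypothesis applies to both kinds. Thus $\Box_a\psi$ holds at $(u,c,v,Y)$ iff $\psi$ holds in $\M$ throughout $R_a(v)\cup\{v\}$. By reflexivity this set is $R_a(v)$, which proves the claim.

If $\varphi\in\Lang_A$ is a non-theorem of $\s{KT}$, then it fails at some world $w$ of a reflexive model $\M$, and hence at $(w,*,w,A)$ in $\N$. So $\nr{S5}\subseteq\nr{KT}$. As all four logics lie between $\s{KT}$ and $\s{S5}$, the equalities follow.
\end{proof}

\section{Discussion}\label{sec:discussion}

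All the collapses in Theorem~\ref{thm:main} come from the equation for $E_a$ and the induction in Lemma~\ref{lem:truth}. The resulting models are also small. The unravelings of \cite{DHZ} are infinite whenever the given model is serial. By contrast, $\M^e$ and $\M^s$ have exactly $|W|+\sum_{a\in A}|R_a|$ worlds, so they are finite whenever $W$ and $A$ are.

The construction also shows where an attempt to impose $\s B$ and $\s5$ together breaks down. The proof of Lemma~\ref{lem:truth} works for any relations that agree with $E_a$ at the arrows not labeled $a$. The symmetric closure meets this condition. But in a symmetric and Euclidean extension of $E_a$, each such arrow with an $a$-successor would acquire a loop. Loops of this kind are what the operator $\nabla$ exploits in Proposition~\ref{prop:separate}.

Finally, we have worked only in the basic multi-agent language. The standard common belief operator follows paths with consecutive steps by the same agent, so Lemma~\ref{lem:truth} does not cover it. The questions about that operator raised in \cite[\S\S~5--6]{DHZ} are not settled here.

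\end{document}
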